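# MSE-RATIO DECONVOLUTION OF BOUNDED SIGNALS: THE OPTIMAL ORDER AGAINST THE BEST FIR FILTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of a deterministic $d$-dimensional signal $\mathbf x$, with $\|\mathbf x\|\le L$, from a finite window of its convolution with a known finite impulse response (FIR) blur, in white complex Gaussian noise of variance $\sigma^2$. No boundary conditions or further signal structure are assumed. An estimator, linear or not, is judged by a worst-case ratio. The numerator is its mean-squared error (MSE) on a cube of $N=(2n+1)^d$ samples. The denominator is $\sigma^2$ plus the MSE, on the cube of twice the radius, of the best $K$-tap filter that knows $\mathbf x$. For every blur whose frequency response $H$ has a null, we show that the smallest possible ratio is of order
$$1+\frac KN\log K+\sqrt{\frac KN}\,\frac{L}{\sigma n^{p}},$$
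where $p$ is the largest number for which $|H|^{1/p}$ is Lipschitz. Here $L\ge\sigma\sqrt{\log K}$, the blur and the filter have radius at most $n/4$, and the constants depend only on the blur. A second-order cone program attains this order. We also find the order for blurs without nulls when $L/\sigma$ is polynomial in $n$, and for the worst blur of a given radius.

## 1. INTRODUCTION

In the linear model $\mathbf y=\mathbf H\mathbf x+\mathbf w$ with deterministic $\mathbf x$, no estimator has the smallest MSE at every $\mathbf x$. A useful way to choose one is to compare it with an *oracle*, namely the best linear estimator designed with knowledge of $\mathbf x$. Eldar, Ben-Tal and Nemirovski [2] minimized the worst-case difference between the two MSEs, and Eldar [1] minimized their worst-case ratio over a norm-bounded set. Under a commutativity condition, [1] reduces the design of the best linear estimator to a convex problem, and reports good results on an ill-conditioned image deblurring example.

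This leaves open how small the ratio can be, and which property of the blur determines it. For deblurring, a natural oracle is the FIR Wiener filter of the actual signal, that is, the best filter with $K$ taps. We ask how closely an arbitrary estimator can follow this oracle, and whether the best order can be reached by convex optimization.

If the signal is periodic, as in the example of [1], then the Fourier transform makes the problem diagonal. Thresholding [3, 4], oracle inequalities for diagonal inverse problems [5] and frequency-wise empirical Wiener filters [6] then apply. A window cut from a larger image is not periodic. The observations depend on unknown samples outside the window, the blur has a null space, and strong components leak across frequencies.

Without blur, finite windows are treated by the theory of adaptive filtering of Juditsky and Nemirovski [7]. The estimators in [7, 8] follow an oracle filter with a loss that is polynomial in its normalized norm. Sharper bounds hold for signals close to a low-dimensional shift-invariant subspace [9, 10]. For signals lying exactly in such a subspace, Ostrovskii [11] obtained near-minimax bounds by constructing reproducing filters with bounded frequency response. All of these works assume direct observations.

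In this paper we determine the order of the minimax ratio in the presence of blur, in every dimension. As in [7–10], the oracle must perform well on a larger window than the estimator. For a fixed FIR blur with a spectral null, the ratio has two nonconstant terms. One is the cost $(K/N)\log K$ of finding the frequencies that carry the signal. The other is caused by the blur, and is proportional to $L/\sigma$, the square root of the signal-to-noise ratio. In one dimension its coefficient is set by the null of *lowest* multiplicity. Thus a more severely ill-conditioned blur can have a smaller minimax ratio.

The main step in the upper bound shows that any deconvolution filter can be replaced by one of controlled gain, while its MSE grows by at most a constant factor for all signals at once. The main step in the lower bound is a contour integral that produces two very different signals with the same blurred version, each having a small oracle MSE.

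Section 2 defines the estimator and states its guarantee for an arbitrary FIR blur. Section 3 gives matching bounds for three classes of blurs. The proofs are in Sections 4 and 5, and Section 6 contains examples.

## 2. THE MINIMAX RATIO AND A CONVEX ESTIMATOR

For $r\ge0$, let $B_r=\{t\in\mathbb Z^d:\max_j|t_j|\le r\}$. We write $\|\cdot\|$ for the Euclidean norm of a sequence and $\|\cdot\|_{[r]}$ for the norm of its restriction to $B_r$. A filter has *radius* $r$ if it is supported on $B_r$. Its frequency response is denoted by the corresponding capital letter, so that $H(\omega)=\sum_t h_te^{-i\omega\cdot t}$. On the frequency torus, $|\omega|$ is the max-norm distance to zero and integrals are normalized to total mass one. Logarithms are natural.

Fix integers $1\le k,m\le n/4$, and put $K=|B_k|$ and $N=|B_n|$. We observe
$$y_t=(\mathbf h*\mathbf x)_t+w_t,\qquad t\in B_{3n}.\tag{1}$$
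The blur $\mathbf h$ has radius $m$ and is normalized so that $\|H\|_\infty=1$. The $w_t$ are independent circular complex Gaussian variables with mean zero and variance $\sigma^2$. The signal is any $\mathbf x\in\mathbb C^{B_{4n}}$ with $\|\mathbf x\|\le L$. We assume that $\mathbf h$, $\sigma$ and $L$ are known.

The oracle uses the best filter $\mathbf g$ of radius $k$, with no other restriction:
$$\mathrm{MSE}^o(\mathbf x)=\min_{\mathbf g}E\|\mathbf x-\mathbf g*\mathbf y\|_{[2n]}^2
=\min_{\mathbf g}\Big\{\|\mathbf x-\mathbf g*\mathbf h*\mathbf x\|_{[2n]}^2+\sigma^2|B_{2n}|\,\|\mathbf g\|^2\Big\}.\tag{2}$$
The minimax ratio is
$$\gamma^*=\inf_{\hat{\mathbf x}}\ \sup_{\|\mathbf x\|\le L}\ \frac{E\|\hat{\mathbf x}-\mathbf x\|_{[n]}^2}{\sigma^2+\mathrm{MSE}^o(\mathbf x)},\tag{3}$$
where the infimum is over all estimators. The term $\sigma^2$, used as in [3], keeps the denominator positive and replaces the lower norm bound of [1]. Section 6 shows why a margin between the two windows is needed.

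To define our estimator, let $\tilde u$ be the unitary discrete Fourier transform of the restriction of $\mathbf u$ to $B_{3n}$, and let $\Omega$ be its grid of $|B_{3n}|$ frequencies. Partition the torus into $K$ half-open cubes $Q$ of side $\Delta=2\pi/(2k+1)$. Each contains at least one and at most $6^dN/K$ points of $\Omega$. Set
$$\mathcal N(\mathbf u)^2=\max_Q\sum_{\omega\in Q\cap\Omega}|\tilde u(\omega)|^2,\qquad
\mathcal P(\mathbf f)^2=\sum_Q\ \max_{\omega\in Q\cap\Omega}|F(\omega)|^2 .$$

We search jointly for a signal $\mathbf z\in\mathbb C^{B_{4n}}$ that is consistent with the data, and a filter $\mathbf f$ of radius $n/2$ that nearly produces it:
$$(\Gamma):\quad \min_{\mathbf z,\mathbf f}\left\{A\,\|\mathbf z-\mathbf f*\mathbf y\|_{[7n/4]}+\lambda\,\mathcal P(\mathbf f)\ :\
\begin{array}{l}\mathcal N(\mathbf y-\mathbf h*\mathbf z)\le\lambda\\ \max_{\Omega}|1-FH|\le A\\ \|\mathbf z\|\le L\end{array}\right\}.$$
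This is a second-order cone program with $O(N)$ variables and constraints for fixed $d$. We take $\hat{\mathbf x}$ to be the $\mathbf z$-component of its minimum-norm solution, and $\hat{\mathbf x}=\mathbf 0$ if it is infeasible. The first constraint is a blockwise version of the one in the Dantzig selector [12]. We refer to the maximum of $|1-FH|$ as the *gain* of $\mathbf f$.

**Theorem 1.** *In the model (1), suppose that for some $p\ge1$ and $\ell\ge m$,*
$$\big|\,|H(\omega)|^{1/p}-|H(\xi)|^{1/p}\big|\le\ell\,|\omega-\xi|\quad\text{for all }\omega,\xi.\tag{4}$$
*There are constants $C_1$ and $C$, depending only on $d$ and $p$, such that with*
$$\tau=\Big(\frac\ell n\Big)^{p}\sqrt{\frac KN}\,\frac L\sigma,\qquad A=C_1(1+\sqrt\tau),\qquad
\lambda^2=2\sigma^2\Big(\frac{6^dN}{K}+\log K+2\log\Big(1+\frac L\sigma\Big)\Big),$$
*the estimator defined by $(\Gamma)$ satisfies, for every $\|\mathbf x\|\le L$,*
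$$E\|\hat{\mathbf x}-\mathbf x\|_{[n]}^2\le C\Big(1+\frac KN\log K+\tau\Big)\big(\sigma^2+\mathrm{MSE}^o(\mathbf x)\big).$$

By Bernstein's inequality, $|\partial H/\partial\omega_j|\le m$. Hence every blur satisfies (4) with $p=1$ and $\ell=dm$. In particular, the theorem needs no lower bound on $|H|$.

## 3. THE MINIMAX RATIO FOR THREE CLASSES OF BLURS

We write $a\asymp b$ if $a/b$ lies between two positive constants. All the lower bounds in this section remain valid when the supremum in (3) is restricted to signals with
$$\max_t|x_t|\le L/\sqrt{|B_{4n}|}.\tag{5}$$

### 3.1 Blurs With a Spectral Null

Our main result is that Theorem 1 is sharp for every blur with a null.

**Theorem 2.** *In the model (1), suppose that $H$ vanishes at some real frequency. Then there is a largest $p\ge1$ for which $|H|^{1/p}$ is Lipschitz, and this $p$ is rational. For all $L\ge\sigma\sqrt{\log K}$,*
$$\gamma^*\asymp 1+\frac KN\log K+\sqrt{\frac KN}\,\frac{L}{\sigma n^p},$$
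*with constants depending only on $d$, $m$ and $\mathbf h$. The estimator defined by $(\Gamma)$ attains this order.*

### 3.2 Blurs Without a Spectral Null

Without nulls, the last term is absent at polynomial signal-to-noise ratios. A bound on $\|\mathbf x\|$ is nevertheless necessary for every blur other than a pure shift.

**Theorem 3.** *In the model (1), suppose that $H$ has no real zero, and let $q\ge1$. For $\sqrt{\log K}\le L/\sigma\le n^q$,*
$$\gamma^*\asymp1+\frac KN\log K,$$
*with constants depending only on $d$, $m$, $\mathbf h$ and $q$. If $\mathbf h$ has at least two nonzero taps, then $\gamma^*\asymp L/\sigma$ as $L/\sigma\to\infty$ with $\mathbf h$, $k$ and $n$ fixed.*

### 3.3 The Worst Blur of a Given Radius

The next result allows the blur to widen with the window.

**Theorem 4.** *In the model (1), for $L\ge\sigma\sqrt{\log K}$,*
$$\sup_{\mathbf h}\gamma^*\asymp1+\frac KN\log K+\frac mn\sqrt{\frac KN}\,\frac L\sigma ,$$
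*where the supremum is over all normalized blurs of radius $m$. The constants depend only on $d$.*

## 4. DERIVATION OF THE UPPER BOUND

We first show that $(\Gamma)$ competes with every filter of gain at most $A$. We then show how to lower the gain of the oracle filter.

### 4.1 Filters of Bounded Gain

Let $\mathbf f$ have radius $s$, and let $r+s\le3n$. On $B_r$, the sequence $\mathbf f*\mathbf u$ involves only the values of $\mathbf u$ on $B_{r+s}$, and agrees with a cyclic convolution on $B_{3n}$. Parseval's identity therefore gives
$$\|\mathbf f*\mathbf u\|_{[r]}\le\max_\Omega|F|\cdot\|\mathbf u\|_{[r+s]},\qquad
\|\mathbf f*\mathbf u\|_{[r]}\le\mathcal P(\mathbf f)\,\mathcal N(\mathbf u).\tag{6}$$
The following proposition compares two filters by commuting them, an idea used in [7, 13].

**Proposition 1.** *Suppose that $\mathcal N(\mathbf w)\le\lambda$. Then for every $\mathbf f$ of radius $n/2$ with $\max_\Omega|1-FH|\le A$,*
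$$\|\hat{\mathbf x}-\mathbf x\|_{[n]}\le2A\,\|\mathbf x-\mathbf f*\mathbf y\|_{[7n/4]}+2\lambda\,\mathcal P(\mathbf f).$$

*Proof.* The pair $(\mathbf x,\mathbf f)$ is feasible for $(\Gamma)$. Let $(\hat{\mathbf x},\hat{\mathbf f})$ be the optimal pair. Extend all sequences by zero, and let $\boldsymbol\delta$ be the unit impulse. Expanding the right-hand side verifies the identity
$$\begin{aligned}\hat{\mathbf x}-\mathbf x={}&\hat{\mathbf f}*(\mathbf y-\mathbf h*\mathbf x)-\mathbf f*(\mathbf y-\mathbf h*\hat{\mathbf x})\\
&+(\boldsymbol\delta-\mathbf f*\mathbf h)*(\hat{\mathbf x}-\hat{\mathbf f}*\mathbf y)-(\boldsymbol\delta-\hat{\mathbf f}*\mathbf h)*(\mathbf x-\mathbf f*\mathbf y).\end{aligned}$$
The two filters in the second line have radius $3n/4$. By (6) and the constraints,
$$\|\hat{\mathbf x}-\mathbf x\|_{[n]}\le\lambda\mathcal P(\hat{\mathbf f})+\lambda\mathcal P(\mathbf f)+A\|\hat{\mathbf x}-\hat{\mathbf f}*\mathbf y\|_{[7n/4]}+A\|\mathbf x-\mathbf f*\mathbf y\|_{[7n/4]}.$$
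This is the sum of the objective values of the two pairs, and the optimal pair has the smaller one. ∎

### 4.2 Reducing the Gain

We lower the gain of $\mathbf g$ by multiplying $1-GH$ by a trigonometric polynomial $V$ that is small wherever $GH$ is large. This is in the spirit of the Beurling–Malliavin multiplier theorem [14], although we do not use that theorem. The blur imposes an extra requirement: $1-V$ must be divisible by $H$, with a quotient whose norm is comparable to that of $G$.

**Proposition 2.** *Assume (4). There is $C_1=C_1(d,p)$ such that for every $\mathbf g$ of radius $k$ there are filters $\mathbf v$ of radius $n/4$ and $\mathbf f$ of radius $n/2$ with*

1. *$1-FH=V(1-GH)$ and $0\le V\le1$;*
2. *$\|1-FH\|_\infty\le C_1\big(1+(\ell/n)^p\|G\|_\infty\big)$;*
3. *$\|\mathbf f\|\le C_1\|\mathbf g\|$ and $\mathcal P(\mathbf f)\le C_1\sqrt K\,\|\mathbf g\|$.*

*Proof.* The degree of a trigonometric polynomial will mean its largest degree in any one variable.

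*Step 1: kernels and constants.* For every $r>0$ there is a trigonometric polynomial $J_r\ge0$ of degree at most $r$ with
$$\int J_r=1,\qquad\int(1+r|\xi|)^{2p}J_r(\xi)\,d\xi\le C_0,\tag{7}$$
where $C_0=C_0(d,p)\ge1$. Indeed, put $q=\lceil p\rceil+1$ and $T=\lfloor r/q\rfloor+1$, and take the normalized product of the generalized Jackson kernels $(\sin(T\xi_j/2)/\sin(\xi_j/2))^{2q}$ [15, Ch. 7]. Each normalized factor has degree $q(T-1)\le r$ and is at most $C_qT(1+T|\xi_j|)^{-2q}$. Since $r\le qT$, this gives (7).

Define $\beta>1$, and $r_j,\rho_j$ for $j\ge1$, by
$$\frac1\beta=1-\frac{4^{-p}}{2C_0},\qquad r_j=\frac n{16j^2},\qquad\rho_j=\frac{2C_0}{r_j}.$$
By (7) and Markov's inequality, $J_{r_j}$ has mass at least $1/2$ on $|\xi|\le\rho_j$. Finally, put
$$b=\max\Big\{\frac{16p}{\log\beta},\ 64C_0\sup_{j\ge1}j^2\beta^{-j/p}\Big\},\qquad a=1+\Big(\frac{b\ell}n\Big)^p\|G\|_\infty .$$
Both $\beta$ and $b$ depend only on $d$ and $p$.

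*Step 2: the blur varies slowly where the gain is large.* Let
$$E_j=\{\omega:|G(\omega)H(\omega)|\ge\beta^ja\},\qquad j\ge1,$$
and let $E_j^+$ be the closed $\rho_j$-neighborhood of $E_j$. The sets $E_j$ are decreasing. Let $j_0\ge0$ be the number of nonempty ones. On $E_j$,
$$|H|^{1/p}\ge\beta^{j/p}\,\frac{b\ell}n\ge2\ell\rho_j,\qquad\frac1{|H|}\le\beta^{-j}|G|.\tag{8}$$
Together with (4), the first of these bounds gives
$$2^{-p}\le\frac{|H(\xi)|}{|H(\omega)|}\le2^p\qquad\text{for }\omega\in E_j,\ |\xi-\omega|\le\rho_j.\tag{9}$$
It also gives $|H|^{1/p}\ge\ell\rho_j\ge\ell/r_j$ on $E_j^+$. Applying (4) again,
$$\frac{|H(\omega)|}{|H(\xi)|}\le(1+r_j|\omega-\xi|)^p\qquad\text{for }\xi\in E_j^+\text{ and all }\omega.\tag{10}$$

*Step 3: the multiplier.* For $1\le j\le j_0$, define
$$W_j(\omega)=\frac1{C_0}\int_{E_j^+}\frac{J_{r_j}(\omega-\xi)}{|H(\xi)|^2}\,d\xi,\qquad V_j=1-|H|^2W_j .$$
Then $W_j$ is a nonnegative trigonometric polynomial of degree at most $r_j$. By (7) and (10), $0\le V_j\le1$ everywhere. For $\omega\in E_j$, restricting the integral to $|\xi-\omega|\le\rho_j$ and using (9) gives $|H|^2W_j\ge4^{-p}/(2C_0)$. Hence $V_j\le1/\beta$ on $E_j$. Set
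$$V=\prod_{j=1}^{j_0}V_j,\qquad U=\overline H\sum_{j=1}^{j_0}W_j\prod_{i<j}V_i,\qquad F=U+VG.$$
Telescoping gives $UH=1-V$, and claim 1 follows.

Since the $E_j$ are decreasing, $V\le\beta^{-j}$ on $E_j$. Also, $|GH|<\beta^{j+1}a$ outside $E_{j+1}$ for every $j\ge0$. Thus $V|GH|\le\beta a$ everywhere, and $|1-FH|\le1+\beta a$. This proves claim 2.

To bound the degrees, suppose that $j_0\ge1$. From (8) and $|H|\le1$,
$$j_0\le\frac p{\log\beta}\log\frac n{b\ell}\le\frac{pn}{b\ell\log\beta}\le\frac n{16\ell}.$$
Since $m\le\ell$, the degrees of $V$ and $U$ are at most
$$\sum_{j\le j_0}(r_j+2m)\le\frac n8+\frac n8=\frac n4 .$$
The degree of $F$ is then at most $n/4+k\le n/2$.

*Step 4: the norms.* For a function $\Phi$ on the torus, write $M_\rho\Phi(\omega)=\sup_{|\xi|\le\rho}|\Phi(\omega+\xi)|$. In one variable,
$$M_\rho G(\omega)\le|G(\omega)|+\int_{-\rho}^{\rho}|G'(\omega+s)|\,ds,$$
where $ds$ is ordinary Lebesgue measure. Apply this in each variable, and then use Minkowski's inequality. By Parseval's identity each derivative costs a factor of at most $k$, so
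$$\|M_\rho G\|_{L^2}\le(1+2k\rho)^d\|\mathbf g\|.\tag{11}$$

By (8) and (9), $1/|H|\le2^p\beta^{-j}M_{\rho_j}G$ on $E_j^+$. Combining this with (10) yields
$$|H|W_j\le2^p\beta^{-j}\,\mu_j*M_{\rho_j}G,\qquad\mu_j(\xi)=C_0^{-1}(1+r_j|\xi|)^pJ_{r_j}(\xi),$$
and $\int\mu_j\le1$ by (7). Since $|F|\le|G|+\sum_j|H|W_j$, we obtain
$$\|M_\Delta F\|_{L^2}\le\|M_\Delta G\|_{L^2}+2^p\sum_{j\ge1}\beta^{-j}\|M_{\Delta+\rho_j}G\|_{L^2}\le C(d,p)\|\mathbf g\|.$$
The last inequality uses (11), with $k\Delta\le\pi$ and $k\rho_j\le8C_0j^2$.

Each cube $Q$ has measure $1/K$ and diameter at most $\Delta$, so $\mathcal P(\mathbf f)^2\le K\|M_\Delta F\|_{L^2}^2$. Also $\|\mathbf f\|\le\|M_\Delta F\|_{L^2}$. This proves claim 3. ∎

### 4.3 Proof of Theorem 1

Fix $\mathbf x$, and let $\mathbf g$ attain the minimum in (2). We always have $\|\hat{\mathbf x}-\mathbf x\|\le2L$. If $\mathrm{MSE}^o>L^2/\tau$, the squared error is therefore at most $4\tau\,\mathrm{MSE}^o$, as required.

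Suppose that $\mathrm{MSE}^o\le L^2/\tau$. Since $\|G\|_\infty^2\le K\|\mathbf g\|^2$ and $\sigma^2N\|\mathbf g\|^2\le\mathrm{MSE}^o$,
$$(\ell/n)^{2p}\|G\|_\infty^2\le\tau^2\,\mathrm{MSE}^o/L^2\le\tau .$$
The deterministic filter $\mathbf f$ of Proposition 2 thus has gain at most $A$. By claims 1 and 3 and by (6),
$$E\|\mathbf x-\mathbf f*\mathbf y\|_{[7n/4]}^2=\|\mathbf v*(\mathbf x-\mathbf g*\mathbf h*\mathbf x)\|_{[7n/4]}^2+\sigma^2|B_{7n/4}|\,\|\mathbf f\|^2\le C\,\mathrm{MSE}^o,$$
and
$$\lambda^2\mathcal P(\mathbf f)^2\le C\Big(1+\frac KN\log K+\frac KN\log\Big(1+\frac L\sigma\Big)\Big)\mathrm{MSE}^o .$$
The last logarithm can be absorbed. Indeed, $L/\sigma\le\tau N^{p+1}$, so $\log(1+L/\sigma)\le\tau+(p+1)\log N$. Moreover, $(K/N)\log N\le1+(K/N)\log K$.

The variables $|\tilde w(\omega)|^2/\sigma^2$ are independent standard exponentials. By Chernoff's bound, a sum of at most $\nu$ of them exceeds $2\nu+2s$ with probability at most $2^\nu e^{-\nu-s}\le e^{-s}$. A union bound over the $K$ cubes gives
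$$\Pr\{\mathcal N(\mathbf w)>\lambda\}\le(1+L/\sigma)^{-2}.$$
This event contributes at most $4\sigma^2$ to the MSE. On its complement Proposition 1 applies, and so
$$E\|\hat{\mathbf x}-\mathbf x\|_{[n]}^2\le8A^2E\|\mathbf x-\mathbf f*\mathbf y\|_{[7n/4]}^2+8\lambda^2\mathcal P(\mathbf f)^2+4\sigma^2 .$$
Since $A^2\le2C_1^2(1+\tau)$, the theorem follows. ∎

## 5. DERIVATION OF THE LOWER BOUNDS

For $\zeta\in\mathbb C^d$, let $\mathbf e_\zeta$ be the sequence $e^{i\zeta\cdot t}$ on $B_{4n}$. Then $\mathbf h*\mathbf e_\zeta=H(\zeta)\mathbf e_\zeta$ on $B_{3n}$. If $H(\zeta)\ne0$, the filter $g_t=e^{i\zeta\cdot t}/(KH(\zeta))$, $t\in B_k$, recovers every multiple of $\mathbf e_\zeta$ without bias. Therefore, for every scalar $R$,
$$\mathrm{MSE}^o(R\,\mathbf e_\zeta)\le\frac{2^dN\sigma^2}{K|H(\zeta)|^2}\,\max_{t\in B_k}|e^{i\zeta\cdot t}|^2.\tag{12}$$

### 5.1 An Unknown Frequency

The first two terms come from the standard mixture argument for an unknown location.

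**Proposition 3.** *If $L\ge\sigma\sqrt{\log K}$, then $\gamma^*\ge c\,(1+(K/N)\log K)$, where $c>0$ depends only on $d$ and $\|\mathbf h\|$.*

*Proof.* Put $\alpha=\|\mathbf h\|^2/2\le1/2$ and $\Omega'=\{\omega\in\Omega:|H(\omega)|^2\ge\alpha\}$. The average of $|H|^2$ over $\Omega$ is $2\alpha$ and $|H|\le1$, so $|\Omega'|\ge\alpha|\Omega|\ge\alpha K$. With $\mu^2=2^{-d}\alpha\log K$, consider the zero signal and the signals
$$\mathbf x^\omega=\frac{\mu\sigma}{H(\omega)\sqrt{|\Omega|}}\,\mathbf e_\omega,\qquad\omega\in\Omega'.$$
All satisfy (5). Using either the zero filter or (12), all of them have
$$\sigma^2+\mathrm{MSE}^o\le C\sigma^2\min\{\log K,\ N/K\}.\tag{13}$$

Under $\mathbf x^\omega$, the vector $\tilde y$ has mean $\mu\sigma$ in coordinate $\omega$ and mean zero elsewhere. The $\chi^2$-divergence of the uniform mixture of these laws from the law under $\mathbf 0$ is
$$\frac{e^{2\mu^2}-1}{|\Omega'|}\le\frac{K^\alpha-1}{\alpha K}\le1.$$
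Their total variation distance is thus at most $1/2$, and the two error probabilities of any test sum to at least $1/2$.

Let $\rho=3^{-d/2}\mu\sigma/2$, so that $\|\mathbf x^\omega\|_{[n]}\ge2\rho$. Given an estimator, consider the test $\|\hat{\mathbf x}\|_{[n]}\ge\rho$. Whenever the test errs, the estimation error is at least $\rho$. Hence the MSE at one of the signals is at least $\rho^2/4\ge c\sigma^2\log K$. Dividing by (13) completes the proof. ∎

### 5.2 Two Signals With the Same Output

An exponential whose frequency is close to a complex zero of $H$ is close to the null space of the blur. Subtracting an element of that null space leaves a small signal with the same output. To construct it, we divide by $H$ along a circle that avoids its zeros, as in the classical construction of fundamental solutions of differential equations.

**Proposition 4.** *Let $\zeta(s)\in\mathbb C^d$ be holomorphic near the disc $|s|\le3$, with $\max_j|\mathrm{Im}\,\zeta_j(s)|\le\kappa/n$ on that disc. Put $\varphi(s)=H(\zeta(s))$. Suppose that for some $0<\eta\le1$ and $r\in[2,3]$,*
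$$\varphi(0)=0,\qquad|\varphi(1)|\ge\eta,\qquad\min_{|s|=r}|\varphi(s)|\ge\eta .$$
*Let $\Lambda=e^{4d\kappa}$ and $\theta=\eta\sqrt{K/N}\,L/\sigma$. If $\theta\ge16\Lambda^4$, then $\gamma^*\ge c\,\theta$, where $c>0$ depends only on $d$ and $\kappa$.*

*Proof.* All entries of $\mathbf e_{\zeta(s)}$ have modulus between $1/\Lambda$ and $\Lambda$. Let $\varepsilon=\theta^{-1/2}\le1/(4\Lambda^2)$. By continuity there is $s_0\in(0,1)$ with $|\varphi(s_0)|=\varepsilon\eta$. With $R=L/(2\Lambda\sqrt{|B_{4n}|})$, define
$$\mathbf x^{(1)}=R\,\mathbf e_{\zeta(s_0)},\qquad
\mathbf x^{(2)}=\frac{R\,\varphi(s_0)}{2\pi i}\oint_{|s|=r}\frac{\mathbf e_{\zeta(s)}}{(s-s_0)\,\varphi(s)}\,ds .$$
Convolution with $\mathbf h$ cancels $\varphi(s)$ in the integrand. By Cauchy's formula,
$$\mathbf h*\mathbf x^{(2)}=R\,\varphi(s_0)\,\mathbf e_{\zeta(s_0)}=\mathbf h*\mathbf x^{(1)}\quad\text{on }B_{3n}.$$
The two signals therefore give the same distribution of $\mathbf y$.

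Since $r/(r-1)\le2$, we have $|x^{(2)}_t|\le2\varepsilon\Lambda R$. Both signals satisfy (5), and $|x^{(1)}_t-x^{(2)}_t|\ge R/(2\Lambda)$ for all $t\in B_{4n}$. Every estimator thus has MSE at least
$$\tfrac14\|\mathbf x^{(1)}-\mathbf x^{(2)}\|_{[n]}^2\ge cL^2$$
at one of them.

On the other hand, the zero filter gives $\mathrm{MSE}^o(\mathbf x^{(2)})\le\varepsilon^2L^2=L^2/\theta$, while (12) gives
$$\mathrm{MSE}^o(\mathbf x^{(1)})\le\frac{2^d\Lambda^2N\sigma^2}{K\varepsilon^2\eta^2}=\frac{2^d\Lambda^2L^2}{\theta}.$$
Finally, $\sigma^2\le L^2/\theta^2\le L^2/\theta$. Both denominators in (3) are at most $CL^2/\theta$, which proves the claim. ∎

When $\theta<16\Lambda^4$ and $L\ge\sigma\sqrt{\log K}$, the bound $\gamma^*\ge c\,\theta$ follows from Proposition 3, with $c$ depending also on $\|\mathbf h\|$. We use this below without further comment.

### 5.3 Proofs of Theorems 2–4

*Proof of Theorem 2.* Let
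$$P(z)=\sum_{t\in B_m}h_t\prod_{j=1}^dz_j^{\,m-t_j}.$$
This is a polynomial on $\mathbb C^d$ of total degree at most $D=2md$, and $|P(z)|=|H(\omega)|$ when $z_j=e^{i\omega_j}$. Let $Z$ be its complex zero set and $\mathbb T^d$ the unit torus. Using Euclidean distance, define
$$\psi(\rho)=\max\{|P(z)|:z\in\mathbb T^d,\ \mathrm{dist}(z,Z)\le\rho\}.$$
The set is nonempty because $H$ has a null. The function $\psi$ is nondecreasing, at most one, and $O(\rho)$ as $\rho\to0$. It is positive for $\rho>0$, since $H$ does not vanish on an open set.

By the Tarski–Seidenberg theorem, $\psi$ is semialgebraic. A positive semialgebraic function on $(0,1)$ equals $c\rho^p(1+o(1))$ as $\rho\to0$, for some $c>0$ and some rational $p$ [16, Appendix A.2]. Here $p\ge1$, and
$$\psi(\rho)\le C\rho^p\quad(\rho>0),\qquad\psi(\rho)\ge c\rho^p\quad(0<\rho\le1).\tag{14}$$
We prove both bounds with this $p$, and then identify it with the exponent in the statement.

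For the upper bound, let $z\in\mathbb T^d\setminus Z$. As a polynomial in its $j$th variable alone, $P$ has at most $D$ zeros, each at distance at least $\mathrm{dist}(z,Z)$ from $z_j$. Hence $|\partial_jP(z)/P(z)|\le D/\mathrm{dist}(z,Z)$. By (14),
$$\Big|\frac{\partial}{\partial\omega_j}|H|^{1/p}\Big|\le\frac{D\,|P(z)|^{1/p}}{\mathrm{dist}(z,Z)}\le C\qquad\text{wherever }H\ne0 .$$
A continuous function whose gradient is bounded wherever the function is nonzero is Lipschitz. Thus (4) holds for some $\ell\ge m$, and Theorem 1 applies.

For the lower bound, use (14) to choose $z^1\in\mathbb T^d$ and $z^0\in Z$ with
$$\|z^1-z^0\|\le\frac1{8n},\qquad|P(z^1)|\ge cn^{-p}.$$
Put $z(s)=z^0+s(z^1-z^0)$. For $|s|\le3$ we have $\|z(s)-z^1\|\le1/(2n)$. We can therefore write $z_j(s)=e^{i\zeta_j(s)}$, with $\zeta_j$ holomorphic and $|\mathrm{Im}\,\zeta_j|\le1/n$ on this disc. Then $H(\zeta(0))=0$ and $|H(\zeta(s))|\ge e^{-d}|P(z(s))|$.

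The nonzero polynomial $P(z(s))$ has at most $D$ zeros $s_i$. Choose $r\in[2,3]$ at distance at least $1/(4D)$ from every $|s_i|$. For $|s|=r$,
$$|1-s_i|\le|s-s_i|+4\le(1+16D)\,|s-s_i|,$$
and so $|P(z(s))|\ge(1+16D)^{-D}|P(z^1)|$. Proposition 4 applies with $\kappa=1$ and $\eta=c'n^{-p}$. Together with Proposition 3, it gives the lower bound.

Finally, suppose that $|H|^{1/p'}$ is Lipschitz for some $p'\ge1$. Compare Theorem 1 for $p'$ with the lower bound just proved, divide by $\sqrt{K/N}\,L/\sigma$, and let $L\to\infty$. This gives $n^{-p}\le Cn^{-p'}$ for all large $n$, so $p'\le p$. ∎

*Proof of Theorem 3.* The function $|H|^{1/q}$ is smooth. Theorem 1 with $p=q$ has $\tau\le\ell^q$ in the stated range, and Proposition 3 gives the matching lower bound.

Now suppose that $\mathbf h$ has at least two nonzero taps. Choose $u\in\mathbb Z^d$ such that the numbers $u\cdot t$, $t\in B_m$, are distinct. Then $H(su)$ is a Laurent polynomial in $e^{is}$ with at least two terms, so $H$ has a complex zero $\zeta^0$. Take $\zeta(s)=(1-s)\zeta^0$. The entire function $H(\zeta(s))$ vanishes at $0$ and not at $1$, so it has no zero on some circle of radius $r\in[2,3]$. Proposition 4 applies with $\kappa$ and $\eta$ independent of $L$ and $\sigma$, and gives $\gamma^*\ge cL/\sigma$ for large $L/\sigma$. Theorem 1 gives the reverse bound. ∎

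*Proof of Theorem 4.* The upper bound is Theorem 1 with $p=1$ and $\ell=dm$. For the lower bound, take $H(\omega)=(1-e^{-im\omega_1})/2$, for which $\|\mathbf h\|^2=1/2$, and $\zeta(s)=(s/n,0,\dots,0)$. Since $|1-e^u|\ge|u|/2$ for $|u|\le3/4$, we have $|H(\zeta(s))|\ge m|s|/(4n)$ for $|s|\le3$. Apply Proposition 4 with $\kappa=3$, $r=2$ and $\eta=m/(4n)$, together with Proposition 3. ∎

## 6. EXAMPLES

We first compute the exponent $p$ in Theorem 2. For $d=1$, it is the smallest multiplicity of a real zero of $H$. For example, $H(\omega)=((1+e^{-i\omega})/2)^q$ has $p=q$. Repeating this blur makes deconvolution harder, yet the last term of the ratio decays faster with $n$.

In any dimension, $p=1$ if $H$ has a null at which $\nabla H\ne0$. This covers uniform motion blur. It also covers a conical blur of the type used in [1] with a radius of $\sqrt2$ samples, whose response is proportional to $1+(2-\sqrt2)(\cos\omega_1+\cos\omega_2)$.

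For $d\ge2$, the exponent need not be an integer. Let $H$ be proportional to $(a^2+b^2)(a^2+b^6)$, where $a=\sin(\omega_1/2)$ and $b=\sin(\omega_2/2)$, and put $\rho^2=a^2+b^6$. Then $H\le C\rho^{8/3}$ and $|\nabla\log H|\le C/\rho$. Both bounds are sharp up to constants along $a=b^3$ near the origin. Hence $p=8/3$, although the only null has order four.

Next, consider signals of bounded amplitude, $|x_t|\le S$ with $S\ge\sigma$. This is the class (5) with $L=S\sqrt{|B_{4n}|}$. For a fixed blur with a null, Theorem 2 shows that the minimax ratio over this class stays bounded if and only if
$$K\log K=O(N)\qquad\text{and}\qquad\sqrt K\,S/\sigma=O(n^p).$$

Linear estimators do much worse. Suppose that $\hat{\mathbf x}=\mathbf G\mathbf y$, with output on $B_n$, has worst-case ratio $\gamma$ over this class. Taking $\mathbf x=\mathbf 0$ gives $\mathrm{Tr}(\mathbf G\mathbf G^*)\le\gamma$. The exponentials $\mathbf e_\omega$, $\omega\in\Omega$, are orthogonal on $B_{3n}$. In the notation of Proposition 3, some $\omega\in\Omega'$ therefore has $\|\mathbf G\mathbf e_\omega\|^2\le\gamma/\alpha$. If $\gamma\le\alpha N/4$, the squared bias at $S\mathbf e_\omega$ is at least $S^2N/4$, and (12) gives $\gamma\ge cKS^2/\sigma^2$. In either case $\gamma\ge cK$. Table 1 shows the resulting orders, which change from logarithmic to polynomial between images and volumes.

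| Dimension | All estimators | Linear estimators |
|---|---|---|
| $d=1$ | $\log n$ | at least $n$ |
| $d=2$ | $\log n$ | at least $n^2$ |
| $d\ge3$ | $n^{d/2-1}$ | at least $n^d$ |

Table 1: Order of the minimax ratio for a fixed blur with $p=1$, $k=\lfloor n/4\rfloor$, and fixed $S/\sigma\ge1$.

Finally, the margin between the windows in (3) cannot be removed altogether. Let $d=1$ and $\mathbf h=\boldsymbol\delta$, and suppose that the oracle is scored on $B_n$. Take $x_{-n-1}=\sigma n^2$, let the next $k$ samples be arbitrary with modulus at most $\sigma$, and set all other samples to zero. The filter $g_j=x_{j-n-1}/(\sigma n^2)$, $1\le j\le k$, copies these $k$ samples from the spike and has MSE $O(\sigma^2)$. Every estimator, however, has worst-case MSE at least $ck\sigma^2$ on them. The ratio would then be at least $ck$, whereas with the margin Theorem 3 gives $O(\log K)$.
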